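# Convex relaxation as a many-body limit of Coulomb friction in periodic assemblies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time step of rigid-body dynamics with Coulomb friction is a nonconvex complementarity problem. Its convex relaxation makes sliding contacts separate under load, and its accuracy over one step has been justified by small friction or small slip. We give a justification that uses a large number of bodies instead. Consider a free-standing convex portion of a periodic planar disk packing that is rigid when its contacts stick and can be prestressed inside its friction cones. Sample the initial velocities from a continuous field. As the number of disks grows, the relaxed velocity approaches points whose Coulomb residual tends to zero, both in energy per unit mass. It is asymptotically the unique velocity of least kinetic energy with this property. The friction need not be small. The same holds for other shapes, and in three dimensions, under further conditions on the period cell. For a circular portion of the cannonball arrangement, with affine initial velocities and friction coefficient at most $1/\sqrt3$, the relaxed velocity is a limit of exact Coulomb solutions, for initial velocities perturbed by a vanishing energy per unit mass. It follows that no positive friction coefficient makes the Coulomb step stable uniformly in the number of bodies.

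**Subject Index** 70E55, 74M10, 74Q05, 90C33

## 1. Introduction

Impulse-velocity methods for rigid bodies with contact and friction solve a linear complementarity problem at each step [4, 17]. Anitescu and Hart [3] approached this problem by a fixed-point iteration with convex subproblems, designed for friction coefficients below a threshold that depends on the configuration. They also estimated the error of the first iterate, now called the convex relaxation, by the product of friction and slip. On a pile of 136 disks, this first iterate was the only one of their methods that returned an answer. It also reproduced size segregation among 270 particles at a friction coefficient of 0.5. Relaxations of this kind have since become standard in granular and robotics simulation [5, 19].

The relaxation is thus most needed for large systems, where neither friction nor slip is small. There it violates the contact law at every loaded contact that slides, because such a contact is forced to open. In this work we ask whether the violation must remain visible in the motion of a large assembly as a whole.

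For periodic assemblies we show that it need not. Under assumptions (A1)–(A4) below, and for loads sampled from a continuous field, a vanishing change of the relaxed velocity and a rearrangement of the impulses make the Coulomb residual tend to zero (Theorem 1). Among all velocities with vanishing residual, the relaxed one is singled out by having the least kinetic energy (Corollary 1). The key observation is that the relative motion can be moved into nested thin bands that carry almost no impulse, with almost no change in the velocities of the bodies.

A small residual does not by itself put a point near an exact solution. We construct exact solutions for the cannonball arrangement, the test packing of [3], with a circular outline, affine loads and $\mu\le1/\sqrt3$, allowing a vanishing perturbation of the load (Theorem 2). They consist of rigid blocks separated by lines of rolling disks. No loaded contact slides or opens, and yet the assembly dilates as the relaxation predicts.

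Earlier work treats the opening of sliding contacts as an error. It can be reduced by shrinking the time step for a fixed set of bodies [2], removed by further iteration [1, 16], or avoided by changing the friction law [18]. The one-sided comparison between Coulomb friction and its dilatant counterpart goes back to Drucker [10] and Radenkovic [15], and Lemma 1(i) is a version of it. Our results show that this bound is asymptotically attained even when the relaxed solution slides. Periodic block structures have been homogenized in the convex setting of limit analysis [7], and friction on an elastic boundary in [6].

We borrow several ideas. Lemma 6 is the standard lamination technique [11]. Shear by sliding on either of two families of lines, combined with rotation, is due to de Josselin de Jong [8]. The interfaces of Section 5 combine sawtooth dilatancy [14] with the view of grains as bearings [12].

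## 2. The time-stepping problem for a periodic assembly

We work in $\mathbb R^d$, $d=2,3$. We denote by $S$ the symmetric $d\times d$ matrices, with inner product $\sigma:D$, and by $Eu$ the symmetric part of $\nabla u$. We put $a\odot b=\frac12(a\otimes b+b\otimes a)$ and call this matrix a *slip* if $a$ and $b$ are linearly independent. In the plane, the slips are the symmetric matrices with negative determinant. A star denotes the dual cone. The letter $K$ stands for constants that do not depend on the small parameters.

### 2.1. Model constraints

*Bodies and contacts.* We start from an infinite assembly that is invariant under a lattice of translations. One period contains finitely many bodies and point contacts and has total mass 1. Body $i$ has center of mass $x_i$, a positive definite mass matrix $M_i$, and generalized velocity $v_i=(u_i,W_i)$, where $W_i$ is the skew matrix of its spin.

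Contact $c$ joins bodies $i$ and $j$ at the point $y_c$, with unit normal $n_c$ pointing into $j$. Its gap is zero and its relative velocity is
$$U_c(v)=u_j+W_j(y_c-x_j)-u_i-W_i(y_c-x_i).\tag{2.1}$$
It exerts an impulse $r_c$ on $j$ and $-r_c$ on $i$.

*Frictional constraints.* Each contact has a coefficient $\mu_c>0$ and a finite symmetric set of unit vectors $q_{c,k}$ spanning its tangent space. With $\Lambda_c(U)=\max_k q_{c,k}\cdot U$, the friction cone and its dual are
$$F_c=\operatorname{cone}\{n_c+\mu_cq_{c,k}\},\qquad F_c^*=\{U\mid n_c\cdot U\ge\mu_c\Lambda_c(U)\}.$$
This is the polyhedral model of [3]. In the plane it is the exact Coulomb cone.

*The finite assembly.* Let $\Omega$ be bounded, open and convex. For $\varepsilon>0$ we keep the bodies with $\varepsilon x_i\in\Omega$ and the contacts between them. There are no walls or joints. Let $\nu$ be $\varepsilon^d$ times the volume of a period, and define
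$$\langle v,v'\rangle=\nu\sum_i v_i^TM_iv_i',\qquad \|v\|^2=\langle v,v\rangle .$$
Up to a factor that converges to a positive constant, $\|v\|^2$ is the kinetic energy per unit mass. The change of velocity $\mathcal Pr$ caused by impulses $r$ satisfies
$$\langle\mathcal Pr,v\rangle=\nu\sum_c r_c\cdot U_c(v).\tag{2.2}$$

For a continuous vector field $g$ on $\overline\Omega$, we denote by $[g]$ the velocity with $u_i=g(\varepsilon x_i)$ and no spin. By Riemann sums, $\|[g]\|\to\|g\|_{L^2(\Omega)}$ as $\varepsilon\to0$.

### 2.2. The complementarity problem and its convex relaxation

The *load* $z$ is the velocity that the bodies would have at the end of the step without contacts. It is the initial velocity plus the effect of the external impulses.

A pair $(v,r)$ is *feasible* if $r_c\in F_c$ and $n_c\cdot U_c(v)\ge0$ at all contacts. Its *residual* is
$$R_z(v,r)=\tfrac12\|v-z-\mathcal Pr\|^2+\nu\sum_c\Big(r_c\cdot U_c+\mu_c\,(n_c\cdot r_c)\,\Lambda_c(U_c)\Big).\tag{2.3}$$
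To interpret it, write $r_c=c_nn_c+\sum_k\beta_kq_{c,k}$ with $\beta\ge0$ and $\sum_k\beta_k\le\mu_cc_n$, and put $\lambda=\Lambda_c(U_c)$. The term of contact $c$ equals
$$c_n\,(n_c\cdot U_c)+\sum_k\beta_k(q_{c,k}\cdot U_c+\lambda)+\lambda\Big(\mu_cc_n-\sum_k\beta_k\Big).$$
These are the complementarity products of [3, (2.7–2.8)], and each is nonnegative. Their sum is also the bipotential gap of [9]. The *exact solutions* of the Coulomb step are therefore the feasible pairs with $R_z=0$.

The convex relaxation, called LCP3 in [3], is
$$\min_v\ \tfrac12\|v-z\|^2\quad\text{subject to}\quad U_c(v)\in F_c^*\ \text{ for all }c.\tag{2.4}$$
We denote its unique solution by $\hat v$.

**Lemma 1.** *Let $r_c\in F_c$ for all $c$, and put $y=z+\mathcal Pr$.*

(i) *We have $\|y\|^2\ge\|\hat v\|^2+\|y-\hat v\|^2$.*

(ii) *If $v$ satisfies the constraints of (2.4), then $\|v-\hat v\|^2\le\|v-y\|^2+2\langle\mathcal Pr,v\rangle$.*

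*Proof.* The optimality conditions give $\hat v=z+\mathcal P\hat r$, with $\hat r_c\in F_c$ and $\langle\mathcal P\hat r,\hat v\rangle=0$. Hence $\langle y-\hat v,\hat v\rangle=\langle\mathcal Pr,\hat v\rangle\ge0$, which proves (i). Next,
$$\langle y-\hat v,v-\hat v\rangle=\langle\mathcal Pr,v\rangle-\langle\mathcal Pr,\hat v\rangle-\langle\mathcal P\hat r,v\rangle\le\langle\mathcal Pr,v\rangle .$$
Expanding $\|(v-\hat v)-(y-\hat v)\|^2$ proves (ii). $\square$

### 2.3. The period cell

Periodic velocities $w$ and periodic impulses $\rho$ form finite-dimensional spaces. For a matrix $D$ we define
$$(Bw)_c=U_c(w),\qquad (AD)_c=D(x_j-x_i),\qquad T\rho=\sum_c\rho_c\otimes(x_j-x_i),$$
where $c$ runs over one period. Then $\rho\cdot AD=T\rho:D$. The equation $B^T\rho=0$ says that every body is in equilibrium, and $T\rho$ is then the mean compressive stress, up to the volume of the period. Let $F$ be the product of the cones $F_c$ over a period. We assume the following.

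**(A1)** *Disassembly.* There are $D_0\in S$ and $w_0$ with $AD_0+Bw_0\in\operatorname{int}F^*$.

**(A2)** *Prestress.* There is $\rho_0\in\operatorname{int}F$ with $B^T\rho_0=0$ and $\sigma_0=T\rho_0$ positive definite.

**(A3)** *Rigidity under sticking.* If $D\in S$ and $AD+Bw=0$, then $D=0$ and $w$ is a common translation of all bodies.

Assumption (A1) is a periodic form of the pointed cone condition of [3]. Disks and balls will always have their mass centers at their centers. For them $x_j-x_i$ is a positive multiple of $n_c$, so (A1) holds with $D_0=I$ and $w_0=0$.

The admissible stresses, the strain rates allowed by the relaxation, and those allowed by noninterpenetration form the polyhedral cones
$$\begin{aligned}C&=T(F\cap\ker B^T),\\ Z&=\{D\in S\mid AD+Bw\in F^*\text{ for some }w\},\\ Z_0&=\{D\in S\mid \text{for some } w,\ n_c\cdot(AD+Bw)_c\ge0\text{ for all }c\}.\end{aligned}\tag{2.5}$$
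Note that $Z\subset Z_0$.

**Lemma 2.** (i) *We have $C\subset S$, $Z=C^*$, $\sigma_0\in\operatorname{int}C$ and $D_0\in\operatorname{int}Z$.*

(ii) *In each line of (2.5), the vector $\rho$ or $w$ can be chosen as a Borel function of the matrix, with norm at most $K$ times the norm of the matrix.*

*Proof.* For a skew matrix $W$, the choice $w_i=(0,W)$ gives $AW+Bw=0$. So $T\rho:W=0$ on $\ker B^T$, and $C\subset S$. By Farkas' lemma, $F^*+\operatorname{range}B=(F\cap\ker B^T)^*$, which gives $Z=C^*$.

If $D\in S$ is orthogonal to $T(\ker B^T)$, then $AD\in\operatorname{range}B$, and $D=0$ by (A3). Thus $T$ maps $\ker B^T$ onto $S$, and (A2) gives $\sigma_0\in\operatorname{int}C$. The claim about $D_0$ follows from (A1).

For (ii), write the cone as a finite union of cones with linearly independent generators. Choose $\rho$ or $w$ for each generator and extend linearly on each piece. $\square$

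Our last assumption is used only in Lemma 8 and its consequences.

**(A4)** Either the bodies are disks in the plane, or $Z$ is generated by slips.

The second alternative holds for planar bodies of any shape if the assembly cannot bear tension, that is, if all matrices in $C$ are positive semidefinite. Indeed, $Z$ is pointed, and each of its extreme rays is orthogonal to two independent elements of $C$. A nonzero semidefinite $2\times2$ matrix cannot be orthogonal to two independent positive semidefinite ones. So every extreme ray is a slip.

In three dimensions, (A1)–(A4) hold for the simple cubic packing of unit-diameter balls. Here $(AD+Bw)_k=(D-W)e_k$ for the coordinate vectors $e_k$, and we may take $\rho_{0,k}=e_k$. The cone $Z$ is generated by the slips $a\odot e_k$ with $a$ extreme in $F_k^*$.

## 3. An example: the cannonball arrangement

Let $e_1,e_2,e_3$ be unit vectors in the plane with sum zero, and let $e^\perp$ denote $e$ turned counterclockwise by a right angle. Place identical disks of unit diameter and unit mass at the points of the lattice generated by the $e_k$. All contacts have the same coefficient $\mu$. If $\omega_x$ is the spin of disk $x$, the contact between $x$ and $x+e_k$ has relative velocity
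$$u_{x+e_k}-u_x-\tfrac12(\omega_x+\omega_{x+e_k})\,e_k^\perp .\tag{3.6}$$

One period has one disk and three contacts, and $(AD+Bw)_k=De_k-\omega e_k^\perp$. If all three vectors vanish, then $D$ is skew, so $D=0$ and $\omega=0$. This is (A3). The impulses $\rho_{0,k}=e_k$ give (A2), with $\sigma_0=\frac32I$. Hence (A1)–(A4) hold for every $\mu>0$.

We use $\delta_k=e_k\cdot De_k$, $k=1,2,3$, as coordinates on $S$. Put
$$\kappa=\frac{2\mu}{\sqrt3+\mu}.$$
For a permutation $(i,j,k)$ of $(1,2,3)$, let $D_{ijk}$ be the matrix with $(\delta_i,\delta_j,\delta_k)=(0,\kappa,1)$.

**Lemma 3.** *Let $0<\mu\le1/\sqrt3$, so that $0<\kappa\le\frac12$. Then $Z$ is generated by the six matrices $D_{ijk}$. Fix one of them, put $t=e_j+\kappa e_k$, and define $\xi$ by $\xi\cdot t=0$ and $\xi\cdot e_i=1$.*

(i) *The matrix $D_{ijk}$ is a multiple of $e_i^\perp\odot\xi$.*

(ii) *If $\sigma\in C$ and $\sigma:D_{ijk}=0$, then $\sigma=N\,e_i\otimes e_i+P\,t\otimes t$ with $N,P\ge0$.*

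*Proof.* Put $\gamma_k=e_k^\perp\cdot De_k$. Then $D\in Z$ if and only if some $\omega$ satisfies $\delta_k\ge\mu|\gamma_k-\omega|$ for all $k$. Intervals have a common point when they meet pairwise, so this means that $\delta\ge0$ and $\delta_i+\delta_j\ge\mu|\gamma_i-\gamma_j|$ for all pairs.

Taking $e_k$ as the first coordinate axis, one finds $\sqrt3\,|\gamma_i-\gamma_j|=|2\delta_k-\delta_i-\delta_j|$. Since $\mu<\sqrt3$, the conditions reduce to
$$\delta\ge0,\qquad \delta_i+\delta_j\ge\kappa\delta_k\quad\text{for all permutations}.\tag{3.7}$$
A cross-section of this cone is a triangle with three disjoint corners removed. Its vertices are the multiples of the $D_{ijk}$.

From $e_i=-e_j-e_k$ we obtain
$$t\otimes t=\kappa\,e_i\otimes e_i+(1-\kappa)(e_j\otimes e_j-\kappa\,e_k\otimes e_k).\tag{3.8}$$
So the quadratic form of $D_{ijk}$ vanishes at the independent vectors $e_i$ and $t$, which proves (i).

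For (ii), write $\sigma=\sum_lp_l\,e_l\otimes e_l$, so that $\sigma:D=\sum_lp_l\delta_l$. The hypothesis gives $p_k=-\kappa p_j$. Testing with $D_{jik}$ and $D_{ikj}$ gives $p_i\ge p_j\ge0$. By (3.8), the representation holds with $P=p_j/(1-\kappa)$ and $N=p_i-\kappa P$. We have $N\ge0$ because $\kappa\le\frac12$. $\square$

The dilatancy of the relaxation is visible in (3.7). The shear $\delta=(0,0,1)$ causes no interpenetration, but the relaxation excludes it for every $\mu>0$.

## 4. The convex relaxation for many bodies

In this section $f$ is a continuous vector field on $\overline\Omega$, the load is $z=[f]$, and $\hat v^\varepsilon$ is the solution of (2.4).

### 4.1. From smooth fields to velocities and impulses

**Lemma 4.** *The following statements hold for each $\eta>0$ and all sufficiently small $\varepsilon$, with $K$ depending only on the period cell.*

(i) *Let $u$ be smooth, with $Eu\in Z_0$, on a neighborhood of $\overline\Omega$. There is a velocity $v$ such that*
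$$n_c\cdot U_c(v)\ge0,\qquad |U_c(v)|\le\varepsilon\big(K|Eu(\varepsilon y_c)|+\eta\big),\qquad\|v-[u]\|\le\eta.$$
*If $Eu\in Z$ on that neighborhood, we may also require $U_c(v)\in F_c^*$.*

(ii) *Let $\sigma\in C_c^\infty(\Omega)$ have values in $C$. There are impulses $r$ such that*
$$r_c\in F_c,\qquad|r_c|\le\varepsilon^{-1}\big(K|\sigma(\varepsilon y_c)|+\eta\big),\qquad\|\mathcal Pr+[\operatorname{div}\sigma]\|\le\eta .$$

*Proof of Part (i).* Choose $w(x)$ for $Eu(x)$ by Lemma 2(ii). Mollify $u$ and $w$ with the same narrow kernel, which preserves the convex constraints. Then add a small multiple of $(D_0x,w_0)$. We obtain smooth fields $u',w'$ for which the constraints on $AEu'+Bw'$ hold with a uniform margin near $\overline\Omega$. Moreover, $\|u'-u\|_{L^2}\le\eta/2$ and $|AEu'+Bw'|\le K|Eu|+\eta/2$.

Let $W'$ be the skew part of $\nabla u'$, and put
$$v_i=\big(u'(\varepsilon x_i),\,\varepsilon W'(\varepsilon x_i)\big)+\varepsilon w_i'(\varepsilon x_i).$$
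Taylor's formula in (2.1) gives $U_c(v)=\varepsilon(AEu'+Bw')_c(\varepsilon y_c)+O(\varepsilon^2)$. The claims follow. $\square$

*Proof of Part (ii).* Choose periodic impulses for $\sigma(x)$ by Lemma 2(ii), and mollify them in $x$. This gives $\rho\in C_c^\infty(\Omega)$ with values in $F\cap\ker B^T$, such that $|\rho|\le K|\sigma|+\eta/2$ and $\|\operatorname{div}T\rho-\operatorname{div}\sigma\|_{L^2}\le\eta/2$.

Apply the impulses $\varepsilon^{-1}\rho_c(\varepsilon y_c)$, and expand their force and torque on body $i$ about $\varepsilon x_i$. The term of order $\varepsilon^{-1}$ vanishes because $B^T\rho=0$. What remains is $L_i(\varepsilon x_i)+O(\varepsilon)$, where $L(x)$ is periodic in $i$ and linear in $\nabla\rho(x)$. The total force in $L$ over one period is
$$\sum_c\nabla\rho_c\,\big((y_c-x_j)-(y_c-x_i)\big)=-\operatorname{div}T\rho .$$
A period has mass 1, so the vector with components $-M_i(\operatorname{div}T\rho,0)-L_i$ has total force zero. By (A3) it is orthogonal to $\ker B$. Hence it equals $B^T\rho^1$ for a smooth $\rho^1$ supported in $\operatorname{supp}\rho$.

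Take $0\le\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\operatorname{supp}\rho$, and put
$$r_c=\big(\varepsilon^{-1}\rho_c+\rho_c^1+\varepsilon^{-1/2}\chi\,\rho_{0,c}\big)(\varepsilon y_c).$$
Since $\rho_0\in\operatorname{int}F$, we have $r_c\in F_c$ for small $\varepsilon$. Since the supports are compact, only contacts of the finite assembly are used. The last term exerts a force and torque $O(\varepsilon^{1/2})$ on each body. Therefore $\|\mathcal Pr+[\operatorname{div}T\rho]\|=O(\varepsilon^{1/2})$. $\square$

### 4.2. The limit of the convex relaxation

Let $\mathcal D$ be the closure in $L^2(\Omega;\mathbb R^d)$ of the fields $\operatorname{div}\sigma$, with $\sigma$ as in Lemma 4(ii). Let $\mathcal K$ be its polar cone, the set of $u$ with $\int u\cdot g\le0$ for all $g\in\mathcal D$. By Moreau's decomposition theorem [13], there is a unique $\hat u$ with
$$\hat u\in\mathcal K,\qquad f-\hat u\in\mathcal D,\qquad\int_\Omega\hat u\cdot(f-\hat u)=0.\tag{4.9}$$

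**Lemma 5.** (i) *For $0<\eta<1$ there are a field $u$, smooth with $Eu\in\operatorname{int}Z$ near $\overline\Omega$, and a field $\sigma\in C_c^\infty(\Omega)$ with values in $\operatorname{int}C\cup\{0\}$, such that*
$$\|u-\hat u\|_{L^2}+\|\operatorname{div}\sigma-(f-\hat u)\|_{L^2}\le\eta,\qquad\int_\Omega\sigma:Eu\le K\eta .$$

(ii) *For every continuous $g$ on $\overline\Omega$, we have $\|\hat v^\varepsilon-[g]\|\to\|\hat u-g\|_{L^2}$.*

*Proof.* Dilate $\hat u$ slightly about a point of $\Omega$, so that it is defined near $\overline\Omega$, and mollify it. Testing the condition $\hat u\in\mathcal K$ with elements of $C$ times nonnegative functions shows that the symmetric gradient of the result lies in $C^*=Z$. Adding a small multiple of $D_0x$ gives $u$.

The definition of $\mathcal D$ gives a field $\sigma$ with values in $C$. We add to it a small multiple of $\chi\sigma_0$, where $0\le\chi\in C_c^\infty(\Omega)$ is positive on its support. The last estimate in (i) follows from $\int\sigma:Eu=-\int u\cdot\operatorname{div}\sigma$ and (4.9).

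Now apply Lemma 4 to $u$ and $\sigma$ with an arbitrarily small tolerance, and use Lemma 1(ii). We get
$$\limsup_{\varepsilon\to0}\|\hat v^\varepsilon-[u]\|^2\le\|u-f+\operatorname{div}\sigma\|_{L^2}^2+2\int_\Omega\sigma:Eu\le K\eta.$$
Part (ii) follows from the triangle inequality as $\eta\to0$. $\square$

### 4.3. Separating the motion from the impulses

Lemma 5 makes $\int\sigma:Eu$ small. This allows the work of friction to cancel against the work of opening. To make the residual (2.3) small, we need $\int|\sigma||Eu|$ to be small as well.

Let $V=\operatorname{int}C\times\operatorname{int}Z_0$ and $h(\sigma,D)=|\sigma||D|$, and let $Q$ be the open unit cube centered at 0. A *test pair* for $X\in V$ is a pair $(\tau,\zeta)\in C_c^\infty(Q;S\times\mathbb R^d)$ such that $\operatorname{div}\tau=0$ and $X+(\tau,E\zeta)\in V$ everywhere. Define
$$H(X)=\inf\int_Qh\big(X+(\tau,E\zeta)\big),\tag{4.10}$$
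where the infimum is over test pairs. Then $0\le H\le h$. A test pair for $X$ is also one for all nearby points, so $H$ is upper semicontinuous.

**Lemma 6.** (i) *Let $O$ be bounded and open. Let $X:O\to V$ and $G:O\to\mathbb R$ be bounded and continuous, with $H(X)\le G$. For $\eta>0$ there is $(\tau,\zeta)\in C_c^\infty(O)$ with $\operatorname{div}\tau=0$, $|\zeta|\le\eta$, $X+(\tau,E\zeta)\in V$ and*
$$\int_Oh\big(X+(\tau,E\zeta)\big)\le\int_OG+\eta .$$

(ii) *Let $X_\pm\in V$ satisfy $X_+-X_-=(\tau_0,a\odot b)$, where $b\ne0$ and $\tau_0b=0$. Then, for $0<\theta<1$,*
$$H\big(\theta X_++(1-\theta)X_-\big)\le\theta H(X_+)+(1-\theta)H(X_-).$$

*Proof of Part (i).* Let $\eta'>0$. For each $x\in O$, choose a test pair $(\tau_x,\zeta_x)$ for $X(x)$ whose integral in (4.10) is less than $G(x)+\eta'$. On the cube $x+sQ$, use the fields $\tau_x((\cdot-x)/s)$ and $s\zeta_x((\cdot-x)/s)$.

For all small $s$, continuity shows that the perturbed values stay in $V$, that the velocity perturbation is at most $\eta$, and that the integral of $h$ over the cube is at most that of $G+\eta'$. By Vitali's theorem, finitely many disjoint cubes of this kind cover $O$ up to measure $\eta'$. On the rest we make no change, and there $h(X)$ is bounded. It remains to take $\eta'$ small. $\square$

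*Proof of Part (ii).* We may assume $|b|=1$. Take a smooth periodic function $p$ with $-\theta\le p''\le1-\theta$, such that $p''$ equals $1-\theta$ and $-\theta$ on fractions of the period close to $\theta$ and $1-\theta$, respectively. Take $\chi\in C_c^\infty(Q;[0,1])$ equal to 1 on most of $Q$. For large $m$, put $\varphi=m^{-2}\chi\,p(m\,b\cdot x)$ and
$$\zeta=(\partial_b\varphi)\,a,\qquad\tau=(\partial_b^2\varphi)\,\tau_0+(\tau_0:\nabla^2\varphi)\,b\otimes b-2\,(\tau_0\nabla\partial_b\varphi)\odot b .$$
Differentiation gives $\operatorname{div}\tau=0$. Since $\tau_0b=0$,
$$(\tau,E\zeta)=\chi\,p''(m\,b\cdot x)\,(X_+-X_-)+O(1/m),$$
with no error where $\chi$ is locally equal to 1.

The perturbed values thus lie within $O(1/m)$ of the segment $[X_-,X_+]\subset V$. They equal $X_+$ and $X_-$ on open sets whose measures are as close as we wish to $\theta$ and $1-\theta$. Apply (i) on these two sets, with $G=H(X_\pm)$. $\square$

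The next lemma is the main step. A slip $a\odot b$ can be concentrated in thin bands normal to $b$, or in thin bands normal to $a$. Inside a band, the stress components that exert no traction on its faces may be changed. By alternating the two kinds of bands, we can change everything except $a\cdot\sigma b$.

**Lemma 7.** *Let $D=a\odot b\in Z_0$ be a slip and let $Y\in\operatorname{int}Z_0$. If $\sigma,\sigma_1\in\operatorname{int}C$ and $\sigma:D=\sigma_1:D$, then*
$$H(\sigma,Y+D)\le H(\sigma,Y)+|\sigma_1||D| .$$

*Proof.* On $\operatorname{int}C$ define
$$\Psi(\sigma)=\limsup_{s\to\infty}\frac{H(\sigma,Y+sD)}{s}\le|\sigma||D|.$$
Suppose that $\sigma,\sigma'\in\operatorname{int}C$ and that $\sigma-\sigma'$ annihilates $a$ or $b$. For $s>0$ and small $\theta$, Lemma 6(ii) applies to the decomposition
$$(\sigma,Y+sD)=\theta\Big(\sigma',\,Y+\frac s\theta D\Big)+(1-\theta)\Big(\sigma+\frac{\theta}{1-\theta}(\sigma-\sigma'),\,Y\Big).$$
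Letting $\theta\to0$ and using upper semicontinuity, we obtain
$$H(\sigma,Y+sD)\le s\,\Psi(\sigma')+H(\sigma,Y).\tag{4.11}$$
Hence $\Psi(\sigma)\le\Psi(\sigma')$. By symmetry, equality holds.

Since $a$ and $b$ are independent,
$$\{\tau\in S\mid\tau a=0\}+\{\tau\in S\mid\tau b=0\}=\{\tau\in S\mid a\cdot\tau b=0\}.$$
This is seen by writing the bilinear form $\tau$ in a basis that begins with $a,b$. It follows that $\Psi$ is locally constant on each set $\{\sigma\in\operatorname{int}C\mid\sigma:D=\text{const}\}$. These sets are convex, so $\Psi(\sigma)=\Psi(\sigma_1)\le|\sigma_1||D|$. Now use (4.11) with $\sigma'=\sigma$ and $s=1$. $\square$

**Lemma 8.** *Under (A1)–(A4), we have $H(\sigma,D)\le K\,\sigma:D$ on $\operatorname{int}C\times\operatorname{int}Z$.*

*Proof.* Take $s>0$ so small that $D'=D-sD_0\in Z$. We claim that, except for finitely many $s$, the matrix $D'$ is a finite sum of slips $D_l$, $l\ge1$, with
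$$D_l\in Z_0,\qquad\sigma:D_l>0,\qquad|D_l|\le K\,\sigma_0:D_l,\tag{4.12}$$
where $K$ depends only on the cell. Every nonzero element of $Z$ satisfies (4.12), because $\sigma,\sigma_0\in\operatorname{int}C$. This proves the claim if $Z$ is generated by slips.

For disks, take $D_0=I$ and exclude the values of $s$ with $\det D'=0$. If $\det D'<0$, then $D'$ is itself a slip. Otherwise $D'$ is positive definite, since $\sigma_0:D'\ge0$ and $\sigma_0$ is positive definite.

In that case, for any orthonormal basis $o_1,o_2$, the vectors $a_l=D'^{1/2}o_l$ give $D'=a_1\otimes a_1+a_2\otimes a_2$. The two numbers $a_l\cdot\sigma a_l$ have a positive sum and are exchanged by a quarter turn of the basis. So for some basis both are positive. After a further small turn, neither $a_l$ is orthogonal to any of the finitely many contact normals. For small $\gamma>0$, put
$$D_1=(1+\gamma)\,a_1\otimes a_1-\gamma\,a_2\otimes a_2,\qquad D_2=D'-D_1 .$$
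Both matrices have negative determinant. They satisfy $n_c\cdot D_ln_c>0$ for all $c$, so they lie in $Z_0$, with $w=0$. The other two conditions in (4.12) hold by continuity in $\gamma$, the last one because $\sigma_0$ is positive definite. This proves the claim.

Starting from $sD_0\in\operatorname{int}Z_0$, we add the $D_l$ one at a time. At each step we apply Lemma 7 with $\sigma_1=\frac{\sigma:D_l}{\sigma_0:D_l}\,\sigma_0$. This gives
$$H(\sigma,D)\le s|\sigma||D_0|+K\sum_{l\ge1}\sigma:D_l\le s|\sigma||D_0|+K\,\sigma:D .$$
Let $s\to0$. $\square$

### 4.4. Vanishing residual and least kinetic energy

The first main result follows from the preceding lemmas.

**Theorem 1.** *Assume (A1)–(A4). Let $f$ be continuous on $\overline\Omega$, and let $\hat v^\varepsilon$ solve (2.4) for the load $[f]$. There are feasible pairs $(v^\varepsilon,r^\varepsilon)$ such that, as $\varepsilon\to0$,*
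$$\|v^\varepsilon-\hat v^\varepsilon\|\to0,\qquad\|v^\varepsilon-[f]-\mathcal Pr^\varepsilon\|\to0,\qquad\nu\sum_c|r_c^\varepsilon|\,|U_c(v^\varepsilon)|\to0.\tag{4.13}$$
*In particular, $R_{[f]}(v^\varepsilon,r^\varepsilon)\to0$.*

*Proof.* Fix $0<\eta<1$ and take $(u,\sigma)$ from Lemma 5. By Lemma 8, we may apply Lemma 6(i) on $O=\{\sigma\ne0\}$, with $X=(\sigma,Eu)$ and $G=K\,\sigma:Eu$. The fields $\tilde u=u+\zeta$ and $\tilde\sigma=\sigma+\tau$ satisfy the hypotheses of Lemma 4, and
$$|\tilde u-u|\le\eta,\qquad\operatorname{div}\tilde\sigma=\operatorname{div}\sigma,\qquad\int_\Omega|\tilde\sigma||E\tilde u|\le K\eta .$$

Apply Lemma 4 to them with a tolerance $\eta'\le\eta$. This gives feasible pairs $(v,r)$. By Riemann sums,
$$\limsup_{\varepsilon\to0}\ \nu\sum_c|r_c||U_c(v)|\le K\int_\Omega(|\tilde\sigma|+\eta')(|E\tilde u|+\eta'),$$
which is at most $K\eta$ when $\eta'$ is small enough. Next,
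$$\limsup_{\varepsilon\to0}\|v-[f]-\mathcal Pr\|\le\|\tilde u-f+\operatorname{div}\sigma\|_{L^2}+2\eta'\le K\eta .$$
Finally, Lemma 5(ii) gives
$$\limsup_{\varepsilon\to0}\|v-\hat v^\varepsilon\|\le\|\tilde u-\hat u\|_{L^2}+\eta'\le K\eta.$$

Letting $\eta$ tend to zero sufficiently slowly with $\varepsilon$ proves (4.13). Each contact term in (2.3) is at most $(1+\mu_c)|r_c||U_c|$, so the residual tends to zero. $\square$

The last limit in (4.13) is not an effect of scaling. Impulses are of order $1/\varepsilon$ and relative velocities of order $\varepsilon$, so without the bands the sum is in general of order one.

Call a family of feasible pairs an *asymptotic solution* if $R_{[f]}(v^\varepsilon,r^\varepsilon)\to0$.

**Corollary 1.** *Under the assumptions of Theorem 1, every asymptotic solution satisfies*
$$\liminf_{\varepsilon\to0}\|v^\varepsilon\|\ge\|\hat u\|_{L^2}.$$
*There are asymptotic solutions with $\|v^\varepsilon\|\to\|\hat u\|_{L^2}$, and they are exactly those with $\|v^\varepsilon-\hat v^\varepsilon\|\to0$.*

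*Proof.* Put $y^\varepsilon=[f]+\mathcal Pr^\varepsilon$, so that $\|v^\varepsilon-y^\varepsilon\|\to0$. Lemma 5(ii) gives $\|\hat v^\varepsilon\|\to\|\hat u\|_{L^2}$. The inequality and the description of the case of equality now follow from Lemma 1(i). Existence is Theorem 1. $\square$

Thus the nonconvex problem of finding the most dissipative asymptotic solution has its velocity given by one convex quadratic program.

Less dissipative asymptotic solutions exist in general. A pair that satisfies the last two limits in (4.13) remains an asymptotic solution when the friction coefficients are increased. So the relaxed velocity for any smaller coefficients that satisfy (A1)–(A4) is also approached by asymptotic solutions.

## 5. Exact solutions for the cannonball arrangement

### 5.1. Rigid blocks on lines of rollers

**Theorem 2.** *Consider the cannonball arrangement with $0<\mu\le1/\sqrt3$. Let $\Omega$ be the unit disk, let $f$ be any affine field, and let $\hat v^\varepsilon$ solve (2.4) for the load $[f]$. There are loads $z^\varepsilon$, and exact solutions $(v^\varepsilon,r^\varepsilon)$ for these loads, such that*
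$$\|z^\varepsilon-[f]\|\to0,\qquad\|v^\varepsilon-\hat v^\varepsilon\|\to0 .$$
*At every contact, either $r_c^\varepsilon=0$ or $U_c(v^\varepsilon)=0$.*

Since (2.4) is a projection, the conclusion is unchanged if $\hat v^\varepsilon$ is computed for the load $z^\varepsilon$.

*Proof.* We first identify $\hat u$, and then construct the velocities and the impulses.

*The limit.* Let $D$ be the projection of the constant matrix $Ef$ onto $Z$, and let $\bar\sigma=D-Ef$. Then $\bar\sigma\in C$ and $\bar\sigma:D=0$. Put $\psi=(1-|x|^2)/2$. This function is an $H^1$ limit of nonnegative functions in $C_c^\infty(\Omega)$, so $\bar\sigma\nabla\psi\in\mathcal D$. The field $f+\bar\sigma x$ has symmetric gradient $D\in Z$, and integration by parts verifies (4.9) for it. Hence
$$\hat u=f-\bar\sigma\nabla\psi,\qquad E\hat u=D.\tag{5.14}$$

Write $D$ as a combination, with positive coefficients, of some of the generators in Lemma 3. Each generator that occurs is orthogonal to $\bar\sigma$. By Lemma 3(i), $\hat u$ is a rigid motion plus multiples of the corresponding fields $e_i^\perp(\xi\cdot x)$.

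Fix $\eta>0$. Replace each function $\xi\cdot x$ by a nondecreasing step function of $\xi\cdot x$, so that the resulting field is within $\eta$ of $\hat u$ on $\Omega$. This field is a rigid motion $u_*$ plus finitely many jumps across lines $\ell=\{\xi_\ell\cdot x=b_\ell\}$. We choose the steps so that these lines are distinct.

Each line comes from one generator, whose vectors $e_i,t,\xi$ we denote by $e_\ell,t_\ell,\xi_\ell$. The jump across $\ell$ is $J_\ell e_\ell^\perp$. By construction and by Lemma 3(ii),
$$J_\ell\,e_\ell^\perp\odot\xi_\ell\in Z,\qquad\bar\sigma=N_\ell\,e_\ell\otimes e_\ell+P_\ell\,t_\ell\otimes t_\ell,\qquad N_\ell\ge0.\tag{5.15}$$

*The velocities.* For a line $\ell$ and a disk $x$, put $s=\xi_\ell\cdot x-b_\ell/\varepsilon$. Define $v^\ell$ by
$$(u_x,\omega_x)=\begin{cases}(0,\ 0),&s<0,\\ (\tfrac12J_\ell e_\ell^\perp,\ J_\ell),&0\le s<1,\\ (J_\ell e_\ell^\perp,\ 0),&s\ge1.\end{cases}$$
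Since $\xi_\ell\cdot e_\ell=1$, each lattice row in the direction $e_\ell$ has exactly one disk with $0\le s<1$. This disk is the roller. The velocity $v^\ell$ has three properties.

1. The relative velocity is zero at every contact in the direction $e_\ell$. This follows by substitution in (3.6).
2. The relative velocity is zero at every contact for which $\varepsilon y_c$ is farther than $K\varepsilon$ from $\ell$.
3. Every normal relative velocity is nonnegative. Indeed, $u_x$ is $J_\ell e_\ell^\perp$ times a nondecreasing function of $s$. So the normal relative velocity in the direction $e_k$ is a nonnegative multiple of $J_\ell(e_\ell^\perp\cdot e_k)(\xi_\ell\cdot e_k)$. This number is nonnegative by (5.15) and (3.7).

Let $v$ be the sum of all the $v^\ell$ and of the rigid motion $x\mapsto u_*(\varepsilon x)$ of the whole assembly. The rigid motion has no relative velocities, and its spin is $O(\varepsilon)$. The rollers have bounded velocities and spins, and they form a fraction $O(\varepsilon)$ of the disks. Therefore
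$$\limsup_{\varepsilon\to0}\|v-[\hat u]\|\le K\eta.\tag{5.16}$$

*The impulses.* Choose $0\le\psi_1\in C_c^\infty(\Omega)$ that vanishes near the finitely many points where two lines cross, with $\|\nabla\psi_1-\nabla\psi\|_{L^2}\le\eta$. This is possible because points of the plane have zero capacity. Explicitly, the cutoff that rises from 0 to 1 as $\log(|x|/a^2)/\log(1/a)$ on $a^2\le|x|\le a$ has Dirichlet integral $2\pi/\log(1/a)$, which tends to zero with $a$.

For each line, let $\theta_\ell$ be a smooth function of $\xi_\ell\cdot x$ with values in $[0,1]$, equal to 1 near $\ell$ and supported in a thin strip around $\ell$. We take the strips so thin that no two meet inside $\operatorname{supp}\psi_1$.

Choose $\bar\rho\in F\cap\ker B^T$ with $T\bar\rho=\bar\sigma$. Let $\rho^\ell\in F\cap\ker B^T$ consist of the normal impulse $N_\ell e_\ell$ at the contacts in the direction $e_\ell$, and of zero at the others. Put
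$$\rho(x)=\psi_1(x)\Big(\bar\rho+\sum_\ell\theta_\ell(x)\,(\rho^\ell-\bar\rho)\Big).$$
By convexity, $\rho(x)\in F\cap\ker B^T$. By (5.15), $T\rho=\psi_1(\bar\sigma-\sum_\ell\theta_\ell P_\ell\,t_\ell\otimes t_\ell)$. Since $\theta_\ell$ is constant along $t_\ell$,
$$\operatorname{div}T\rho=\bar\sigma\nabla\psi_1-\sum_\ell\theta_\ell P_\ell\,(t_\ell\cdot\nabla\psi_1)\,t_\ell .$$
The sum is bounded independently of the widths of the strips. So, for thin enough strips, (5.14) gives
$$\|\operatorname{div}T\rho-(f-\hat u)\|_{L^2}\le K\eta.\tag{5.17}$$

At the contact between $x$ and $x+e_k$, we apply the impulse $r_c=\varepsilon^{-1}\rho_k(\varepsilon(x+e_k/2))$. Write $\rho_k^\pm=\rho_k(\varepsilon(x\pm e_k/2))$. The force and the torque on disk $x$ are
$$\frac1\varepsilon\sum_k(\rho_k^--\rho_k^+)=-\operatorname{div}T\rho\,(\varepsilon x)+O(\varepsilon),\qquad-\frac1{2\varepsilon}\sum_ke_k^\perp\cdot(\rho_k^-+\rho_k^+)=O(\varepsilon).$$
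The second estimate uses $\sum_ke_k^\perp\cdot\rho_k=0$, which is the equation $B^T\rho=0$, and the cancellation of the first-order terms. Hence
$$\|\mathcal Pr+[\operatorname{div}T\rho]\|=O(\varepsilon).\tag{5.18}$$

*Exactness.* The pair $(v,r)$ is feasible by property 3. Suppose that $U_c(v)\ne0$. Then $U_c(v^\ell)\ne0$ for some $\ell$. By properties 1 and 2, the contact is not in the direction $e_\ell$, and $\theta_\ell(\varepsilon y_c)=1$ once $\varepsilon$ is small. At that point $\rho=\psi_1\rho^\ell$, so $r_c=0$.

All contact terms in (2.3) therefore vanish, and $(v,r)$ is an exact solution for the load $z=v-\mathcal Pr$. By (5.16)–(5.18), $\limsup\|z-[f]\|\le K\eta$. By (5.16) and Lemma 5(ii), $\limsup\|v-\hat v^\varepsilon\|\le K\eta$. Letting $\eta\to0$ slowly with $\varepsilon$ completes the proof. $\square$

### 5.2. A consequence for small friction

**Corollary 2.** *Consider the cannonball arrangement with any $\mu>0$, and let $\Omega$ be the unit disk. There are two bounded families of loads $z^\varepsilon,\bar z^\varepsilon$, with exact velocity solutions $v^\varepsilon,\bar v^\varepsilon$, such that*
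$$\|z^\varepsilon-\bar z^\varepsilon\|\to0\qquad\text{and}\qquad\lim_{\varepsilon\to0}\|v^\varepsilon-\bar v^\varepsilon\|>0.$$

*Proof.* Let $f(x)=\bar Dx$, where $\bar D$ has coordinates $\delta=(0,0,1)$. For the load $\bar z^\varepsilon=[f]$, the velocity $\bar v^\varepsilon=[f]$ with zero impulses is an exact solution.

Apply Theorem 2 with the coefficient $\min\{\mu,1/\sqrt3\}$. No loaded contact slides in the resulting solutions, so they are also exact for the coefficient $\mu$. By (3.7), $\bar D\notin Z$, and so $\hat u\ne f$. Lemma 5(ii) gives $\|v^\varepsilon-\bar v^\varepsilon\|\to\|\hat u-f\|_{L^2}>0$. $\square$

The fixed-point map $\chi_1$ of [3] projects the load onto a convex set that depends on the previous iterate, and exact velocities are its fixed points. If it contracted with a factor $k<1$ in the norm $\|\cdot\|$, we would have $\|v^\varepsilon-\bar v^\varepsilon\|\le\|z^\varepsilon-\bar z^\varepsilon\|/(1-k)$. By Corollary 2, no positive friction coefficient gives such a factor uniformly in the load and the number of disks.

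## 6. Conclusions

We have studied one time step for a large, free-standing portion of a periodic assembly, with a load sampled from a continuous field. Under (A1)–(A4), the convex relaxation gives the velocity of the most dissipative asymptotic solution of the Coulomb problem. Neither the friction nor the slip needs to be small. For a circular cannonball arrangement with affine loads and $\mu\le1/\sqrt3$, the relaxed velocity, including its dilatancy, is a limit of exact solutions for slightly perturbed loads.

The same constructions show that other macroscopic velocities are compatible with the Coulomb model. In the many-body limit, the relaxation therefore acts as a selection rule. We do not claim that a physical assembly makes the same selection.

We have not obtained exact solutions for general loads, or for the unperturbed load, and our proofs give no rate of convergence. They also do not cover walls, nonperiodic packings, assemblies that violate (A4), or sequences of steps during which the contacts change.
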